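\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde O}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\lo}[1]{\underline{#1}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Robustness in Online Zero-Sum Markov Games\\ with Function Approximation}
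\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner in a robust Markov game sees only the nominal dynamics but is judged under the worst-case dynamics. Guarantees with value-function approximation typically assume closure under the robust Bellman operator, a class of dual functions, or coverage of worst-case trajectories, or they use ambiguity sets designed to preserve linearity. We show that linearity of the nominal game is enough, and we determine the cost of learning for every rectangular $\phi$-divergence ambiguity set. The cost is given by one function $M$ that depends only on the ambiguity set and the horizon $H$. In dimension $d$, an efficient algorithm reaches exploitability $O(M(\Gamma/K))$ after $K$ episodes, where $\Gamma=\tO(d^4H^6)$. Every algorithm suffers $\Omega(M(1/K))$, even in small tabular problems. Up to polynomial factors, accuracy $\epsilon$ therefore takes $\epsilon^{-2}$ episodes for total variation with a failure state, $(1+\sigma)^{H-1}\epsilon^{-2}$ for $\chi^2$ balls of radius $\sigma$, and $\exp(\Theta(\sigma H/\epsilon))$ for KL balls. The characterization extends to low-rank games with unknown features. For bounded likelihood ratios we also obtain $\sqrt K$ exploitability regret. In contrast, robust Bellman closure alone gives no guarantee independent of the number of states.
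\end{abstract}

\section{Introduction}

Robust reinforcement learning seeks policies that perform well under every transition law near a nominal one \cite{iyengar,nilim}. In the standard model, Nature may replace the next-state law at each state and joint action by any law in a divergence ball around it. In the online problem the learner can only play episodes of the nominal game. In a zero-sum game it must use them to find policies that the other player cannot exploit.

Two obstacles arise with function approximation. First, the robust backup is nonlinear in the transition law. If a state of value one is reached with a probability $p(x)$ that is linear in the features, and all other states have value zero, the total-variation (TV) backup is $(p(x)-\sigma)_+$. Second, Nature can make nominally rare states likely, so nominal data may miss the states that matter. Zhou and Wei \cite{zhouwei} address these obstacles by assuming robust Bellman closure, a learnable dual class, and a bound on worst-case occupancies relative to the collected data. Their general guarantee is conditional on further statistical premises, and it controls a signed value difference instead of exploitability. This leaves a basic question: if the nominal game is learnable with function approximation, is the robust game learnable, and at what cost?

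We answer this question for linear and low-rank games. Our algorithm estimates the nominal distribution function of the continuation value, which is linear in the features at every threshold. It then applies the robust backup to that estimate. A deterministic inequality converts nominal estimation error into robust value error, and a matching lower bound shows that the conversion is sharp.

Our main contributions are:
\begin{itemize}[leftmargin=*]
\item We give an efficient algorithm that learns a robust Nash equilibrium of any linear Markov game, under any $\phi$-divergence ambiguity set for which learning is possible (Theorem~\ref{thm:linear}). It needs no robust closure, dual class, or coverage condition. Its sample complexity does not depend on the numbers of states and actions. For bounded likelihood ratios, a variant has $\sqrt K$ regret (Theorem~\ref{thm:regret}).
\item We prove a lower bound for every ambiguity set that matches up to a constant in the accuracy and a polynomial factor in the sample size (Theorem~\ref{thm:lower}). We evaluate the rate for the standard divergences (Proposition~\ref{prop:rates}).
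\item We extend the upper bound to unknown features (Theorem~\ref{thm:lowrank}). We also show that robust closure cannot replace nominal structure (Proposition~\ref{prop:closure}).
\end{itemize}

\subsection{Related Work}

\paragraph{Online robust RL and robust Markov games.}
Lu et al.\ \cite{lu} show that online learning is impossible for general TV balls, and they solve the tabular problem when the minimal value is zero. He et al.\ \cite{he} give tabular upper and lower bounds in terms of the ratio of worst-case to nominal visitation probabilities. That ratio depends on the instance and can be arbitrarily large. Farhat et al.\ \cite{farhat} study tabular games.

\paragraph{Robustness with function approximation.}
The linear results of \cite{liuxu,zhenglin} use $d$-rectangular ambiguity sets, which perturb the latent factors of the kernel and keep the backup linear. For standard rectangular sets, Panaganti et al.\ \cite{panaganti} fit the backup through a dual function class. Online games with general function classes are treated in \cite{ghosh,zhouwei} under structural conditions on the robust problem. Table~\ref{tab:position} summarizes the comparison.

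\paragraph{Risk-sensitive RL and static robust estimation.}
A likelihood-ratio ambiguity set gives the iterated CVaR objective. Its exponential dependence on the horizon was found by Du et al.\ \cite{du} for tabular MDPs. Chen et al.\ \cite{chencvar} treat that objective with parametric transition models such as linear mixtures. For one-step problems, Duchi and Namkoong \cite{duchi} obtain the rates for power divergences, and Li \cite{li} shows that superlinear growth of $\phi$ separates tractable from intractable cases. Our function $M$ is a modulus of continuity in the spirit of Donoho and Liu \cite{donoho}.

\paragraph{Tools.}
We use the quantile representation of law-invariant risk measures \cite{kusuoka}, linear regression of distribution functions \cite{cdf}, and regression weighted by variance and uncertainty \cite{zhougu}. Planning through coarse correlated equilibria comes from \cite{xie}, and policy replay from \cite{cui,wangreplay}. Lemma~\ref{lem:potential} is a form of the $\ell_1$ eluder bound of \cite{liupomdp}. For unknown features we combine global optimism \cite{golf}, its reward-free use \cite{rfolive}, and first-order bounds for the log loss \cite{foster,wangdist}.

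\begin{table}[t]
\centering\footnotesize
\caption{Positioning relative to representative online results.}
\label{tab:position}
\begin{tabular}{llll}
\toprule
Work & Nominal model & Ambiguity set & Further requirement\\
\midrule
\cite{lu} & tabular & TV & zero minimal value\\
\cite{he} & tabular & TV, KL, $\chi^2$ & bounded visitation ratio\\
\cite{liuxu,zhenglin} & linear & $d$-rectangular TV & failure state or zero minimal value\\
\cite{zhouwei} & general & $\phi$-divergence & robust closure, dual class, coverage\\
This paper & linear or low rank & every $\phi$-divergence & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

The game has horizon $H\ge2$, a finite state space $\Scal$ of arbitrary size, and a fixed initial state $s_1$. The maximizer has $A$ actions and the minimizer has $B$ actions. We write $x=(s,a,b)$. At step $h$ the learner observes a reward in $[0,1]$ with mean $r_h(x)$ and a next state drawn from the nominal law $P_h(\cdot\mid x)$. Both $r_h$ and $P_h$ are unknown. A joint Markov policy $\xi$ may correlate the two actions, and $\EE_\xi$ denotes expectation under $\xi$ in the nominal game. Robust MDPs are the case $B=1$.

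\subsection{Ambiguity Sets and Robust Value Functions}

An \emph{ambiguity rule} consists of a convex lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$, a radius $\sigma\ge0$, and a factor $\kappa\in(0,1]$. A random weight $w\ge0$ is \emph{admissible} if
\[
\EE w=\kappa,\qquad \EE\,\phi(w/\kappa)\le\sigma .
\]
For $\kappa=1$ these are the densities of the laws in the $\phi$-divergence ball. For $\kappa<1$ the missing mass goes to a failure state of value zero. For example, with a TV ball of radius $\sigma<1$ and a failure state, Nature deletes the best outcomes of total mass $\sigma$ \cite{lu}. This is the rule $\kappa=1-\sigma$, $w\le1$, obtained by taking $\phi=0$ on $[0,1/\kappa]$ and $\phi=\infty$ elsewhere.

Set $\rho(Y)=\inf_w\EE[wY]$ and $\rho^+(Y)=\sup_w\EE[wY]$ over admissible weights. Replacing $w$ by $\EE[w\mid Y]$ preserves admissibility, so both depend only on the law of $Y$. We write $\rho(F)$ when $Y$ has distribution function $F$. The robust values are defined by $V^\xi_{H+1}=0$ and
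\[
Q^\xi_h(x)=r_h(x)+\rho\bigl(V^\xi_{h+1}(s')\bigr),\quad s'\sim P_h(\cdot\mid x),
\qquad
V_h^\xi(s)=\EE_{\xi_h(s)}Q_h^\xi(s,\cdot,\cdot).
\]
We normalize so that $Q_h^\xi\le1$ for all $\xi$ and $h$. Dividing the rewards by $H$ always achieves this.

\subsection{Online Objective}

The learner controls both players for $K$ nominal episodes. The exploitability of a Markov pair is
\[
\Gap(\pi,\nu)=\max_{\pi'}V_1^{\pi'\times\nu}(s_1)-\min_{\nu'}V_1^{\pi\times\nu'}(s_1).
\]
We bound the gap of the output pair. We also consider $\Reg(K)=\sum_{k\le K}\Gap(\pi^k,\nu^k)$, where $\pi^k$ and $\nu^k$ are the marginals of the policy executed in episode $k$.

\subsection{The Amplification Modulus}

\begin{definition}\label{def:M}
Consider a finite probability space with a filtration $\Fcal_0\subseteq\dots\subseteq\Fcal_{H-1}$, where $\Fcal_0$ is trivial. Let $w_j$ be $\Fcal_j$-measurable and admissible conditionally on $\Fcal_{j-1}$, and put $W_j=w_1\cdots w_j$ and $W_0=1$. Let $\tau\le H-1$ be a stopping time, and let $Z\in[0,1]$ be $\Fcal_\tau$-measurable. The \emph{amplification modulus} is the supremum over all such choices,
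\[
M(\gamma)=\sup\bigl\{\EE[W_\tau Z]:\ \EE Z^2\le\gamma\bigr\}.
\]
\end{definition}

Thus $M(\gamma)$ is the largest mean that Nature can give to an error whose nominal second moment is $\gamma$. It does not depend on the game. It is nondecreasing and satisfies $M(\gamma)\ge\min\{1,\sqrt\gamma\}$. Scaling $Z$ shows that $M(c^2\gamma)\ge cM(\gamma)$ for $0\le c\le1$.

\section{Method}

Value estimates lie on the grid $\{0,1/K,\dots,1\}$. Thresholds range over $\TT=\{0,1/K,\dots,1-1/K\}$, and $\avg_t$ is the average over $\TT$. Let $\psi_h(x)\in\mathbb R^d$ be the features, and let $\delta$ be the failure probability. For a large absolute constant $c$, set
\[
\iota=\log(6dHK^2/\delta),\qquad \beta=c\sqrt{d\iota},\qquad T=\iota+2\beta^2d\log(1+K^2).
\]

\subsection{Threshold Regression}

Nature amplifies rare events, so small probabilities must be estimated more accurately than large ones. A \emph{regression} at step $h$ receives pairs $(x_j,y_j)$ with $y_j\in[0,1]$. Writing $\psi=\psi_h$ and starting from $\Lambda_1=I$, it maintains
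\begin{equation}\label{eq:reg}
\begin{aligned}
\widehat\theta_j&=\Lambda_j^{-1}\sum_{i<j}\frac{\psi(x_i)y_i}{v_i(x_i)},
& b_j(x)&=\beta\|\psi(x)\|_{\Lambda_j^{-1}},\\
v_j(x)&=\bigl(\psi(x)^\top\widehat\theta_j\bigr)_++2b_j(x)+\tfrac1K,\qquad
&\Lambda_{j+1}&=\Lambda_j+\frac{\psi(x_j)\psi(x_j)^\top}{v_j(x_j)} .
\end{aligned}
\end{equation}
Its \emph{band} at $x$ has endpoints $\psi(x)^\top\widehat\theta_j\pm b_j(x)$, clipped to $[0,1]$. Its \emph{width} is $\omega_j(x)=\min\{1,b_j(x)^2/v_j(x)\}$.

Given upper and lower values $\up V_{h+1}$ and $\lo V_{h+1}$, we run $2K+1$ regressions on the same transitions. One has the reward as its label. For each $t\in\TT$, one has label $\one\{\up V_{h+1}(s')\le t\}$ and one has label $\one\{\lo V_{h+1}(s')\le t\}$. Denote their bands by $[r^-,r^+]$, $[\up p_t^-,\up p_t^+]$, $[\lo p_t^-,\lo p_t^+]$ and their widths by $\omega^r,\up\omega_t,\lo\omega_t$. Put
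\[
e_h(x)=\tfrac13\bigl(\omega^r(x)+\avg_t\up\omega_t(x)+\avg_t\lo\omega_t(x)\bigr),
\qquad e_h(s)=\max_{a,b}e_h(s,a,b).
\]

\subsection{Optimistic Planning and Policy Extraction}

The bands define distribution functions $\up G(x,t)=\max_{t'\le t}\up p^-_{t'}(x)$ and $\lo G(x,t)=\min_{t'\ge t}\lo p^+_{t'}(x)$. At $h=H$ we run only the reward regression, count the other widths as zero, and set $\up G=\lo G=1$. Let
\begin{equation}\label{eq:Q}
\up Q_h(x)=\min\{1,r^+(x)+\rho(\up G(x,\cdot))\},\qquad
\lo Q_h(x)=\min\{1,r^-(x)+\rho(\lo G(x,\cdot))\}.
\end{equation}
At state $s$, let $\xi_h(s)$ be a coarse correlated equilibrium of the payoffs $(\up Q_h,-\lo Q_h)$. It is found by a linear program, and its marginals $\pi_h(s),\nu_h(s)$ satisfy
\begin{equation}\label{eq:cce}
\EE_{\xi_h(s)}\up Q_h\ge\max_a\EE_{b\sim\nu_h(s)}\up Q_h(s,a,b),\qquad
\EE_{\xi_h(s)}\lo Q_h\le\min_b\EE_{a\sim\pi_h(s)}\lo Q_h(s,a,b).
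\end{equation}
Define $\up V_h(s)$ by rounding $\EE_{\xi_h(s)}\up Q_h$ up to the grid, and $\lo V_h(s)$ by rounding $\EE_{\xi_h(s)}\lo Q_h$ down. These quantities are evaluated only at states that are encountered.

\subsection{Data Collection}

\begin{algo}[Robust threshold regression]\label{alg:main}
Start with an empty list of policies. Repeat the following phase, stopping as soon as $K$ episodes have been played. Let $\xi^1,\dots,\xi^n$ be the list at the start of the phase.
\begin{enumerate}[leftmargin=*]
\item \emph{Fit.} For $h=H,\dots,1$, start new regressions at step $h$. For each $i\le n$, play an episode that follows $\xi^i$ up to $s_h$ and then takes a joint action maximizing the current $e_h(s_h,\cdot,\cdot)$. Add that transition to the regressions. After these $n$ episodes, freeze $e_h$ and define $\xi_h,\up V_h,\lo V_h$ by \eqref{eq:Q}--\eqref{eq:cce}.
\item \emph{Deploy.} Play $\xi$ repeatedly, appending one copy of it to the list per episode. End the phase when, for some $h$, the sum of $e_h(s_h)$ over this deployment reaches $3T$.
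\end{enumerate}
Output the marginals of the policy with the longest deployment.
\end{algo}

Each continuation value is fixed before the data used to back it up are drawn. Hence the analysis needs no complexity bound for the nonlinear class of robust value functions.

The \emph{on-policy variant} follows $\xi^i$ for the whole of each fitting episode and uses $v_j\equiv1$. It sets $e_h(x)=\|\psi_h(x)\|^2_{\Lambda^{-1}}$ and $T=\iota+2d\log(1+K)$, and it applies the stopping rule to $e_h(x_h)$.

\section{Theory}

\subsection{Main-Text Assumption}

Our only structural assumption is the usual linear model \cite{jinlinear,xie} for the nominal game.

\begin{assumption}[Nominal linearity]\label{asmp:linear}
There are features with $\|\psi_h(x)\|_2\le1$ such that $r_h$, and $x\mapsto(P_hf)(x)=\sum_{s'}P_h(s'\mid x)f(s')$ for every $f:\Scal\to[0,1]$, have the form $\psi_h(x)^\top\theta$ with $\|\theta\|_2\le\sqrt d$.
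\end{assumption}

\subsection{Main Results}

The notation $\tO$ hides absolute constants and powers of $\log(2dHK/\delta)$. It hides nothing that depends on the ambiguity rule.

\begin{theorem}[Linear games]\label{thm:linear}
Suppose Assumption~\ref{asmp:linear} holds with known features. For every ambiguity rule, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\Gap(\pi,\nu)\le 9\,M(\Gamma/K),\qquad \Gamma=\tO(d^4H^6).
\]
The algorithm uses $\mathrm{poly}(d,H,A,B,K)$ arithmetic operations, linear programs, and evaluations of $\rho$ on laws with at most $K+1$ atoms.
\end{theorem}

Each evaluation of $\rho$ is the convex program already solved in tabular robust value iteration.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every ambiguity rule, $H$, and $K$, there are two robust MDPs with two actions and at most $2+2H\log(1+6K)$ states per step such that every learner using $K$ episodes has
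\[
\EE\,\Gap\ge M(1/K)/40
\]
on one of them. Likewise, every learner has $\EE\,\Reg(K)\ge K\,M(1/K)/40$ on one of them.
\end{theorem}

These MDPs satisfy Assumption~\ref{asmp:linear} with one-hot features and $d=O(H\log(2K))$. The two theorems therefore reduce the sample complexity to the evaluation of $M$.

\begin{proposition}[Explicit rates]\label{prop:rates}
Let $N=H-1$, $\sigma>0$, and $0<\gamma\le1$. The modulus is as follows, with $\kappa=1$ except in the first row.
\begin{center}\upshape\small
\begin{tabular}{lll}
\toprule
Ambiguity rule & $M(\gamma)$ & Episodes for gap $\epsilon$\\
\midrule
TV with a failure state & $\sqrt\gamma$ & $\epsilon^{-2}$\\
Likelihood ratio $w\le R$ & $\min\{1,\sqrt{R^N\gamma}\}$ & $R^N\epsilon^{-2}$\\
$\chi^2$ ball & $\min\{1,\sqrt{(1+\sigma)^N\gamma}\}$ & $(1+\sigma)^N\epsilon^{-2}$\\
$\EE w^q\le1+\sigma$, $1<q<2$ & $\Theta_\sigma\bigl(\min\{1,(1+\sigma)^{N/q}\gamma^{1-1/q}\}\bigr)$ & $(1+\sigma)^{N/(q-1)}\epsilon^{-q/(q-1)}$\\
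KL ball & $(1+o(1))\,\sigma N/\log(1/\gamma)$ as $\gamma\to0$ & $\exp(\Theta(\sigma H/\epsilon))$\\
\bottomrule
\end{tabular}
\end{center}
More generally, if $\kappa=1$ and $\phi$ is finite near $1$, then $M(\gamma)\to0$ as $\gamma\to0$ if and only if $\phi(u)/u\to\infty$ as $u\to\infty$.
\end{proposition}

The last column is for small $\epsilon$. It omits the factor $\Gamma$ and, in the fourth row, constants depending on $q$ and $\sigma$. In every row the lower bound needs only three states per step. For $\chi^2$ balls, the sample complexity is polynomial in $H$ exactly when $\sigma=O(\log H/H)$. For KL balls, no fixed positive radius allows a polynomial dependence on $1/\epsilon$.

\begin{theorem}[On-policy regret]\label{thm:regret}
Suppose Assumption~\ref{asmp:linear} holds with known features, and every admissible weight is at most $R$, where $R\ge1$. With probability at least $1-\delta$, the on-policy variant satisfies
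\[
\Reg(K)=\tO\bigl(d^2H^2R^{(H+1)/2}\sqrt K\bigr).
\]
For TV balls with a failure state, $R=1$ and the regret is $\tO(d^2H^2\sqrt K)$ at every radius.
\end{theorem}

\begin{theorem}[Unknown features]\label{thm:lowrank}
Suppose Assumption~\ref{asmp:linear} holds, but the learner knows only a finite class $\Phi$ of maps into the unit ball that contains every $\psi_h$. For every ambiguity rule, there is an algorithm whose output after $K$ episodes satisfies, with probability at least $1-\delta$,
\[
\Gap(\pi,\nu)\le9\,M(\Gamma'/K),\qquad \Gamma'=\tO\bigl(dH^6A^2B^2(d+\log|\Phi|)^2\bigr).
\]
Its data collection does not depend on the ambiguity rule.
\end{theorem}

The last result explains why approaches based on robust closure need an additional assumption, such as a dual class.

\begin{proposition}[Robust closure is not sufficient]\label{prop:closure}
Take $H=3$ and the TV rule of radius $1/2$ with a failure state. For every $K$ there is a family of robust MDPs with nominal kernels of rank at most three and the following properties. A known class with at most two functions per step contains their optimal robust $Q$-functions and is closed under all their robust Bellman operators. Yet every learner using $K$ episodes has $\EE\,\Gap\ge1/256$ on some member.
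\end{proposition}

\subsection{Proof Sketch}

We measure the error in a probability by $D(p,q)=(p-q)^2/\max\{p,q\}$, with $0/0=0$. Lemma~\ref{lem:sim} shows that a total nominal error $\gamma$ in the distribution functions causes a robust value error of at most $4M(2H^2\gamma)$, apart from rounding. The two obvious arguments are too lossy. Coupling the true and estimated laws loses a square root for $\chi^2$. Adding one-step errors loses a factor $H$ in the exponent for KL. We therefore split the error in two. Relative errors below $1/H$ are added over the steps. Larger relative errors have small mass, and they are collected into a single stopping event.

It remains to obtain $\gamma$ of order $1/K$. Weighted regression gives this rate on the replayed policies. Nominal state distributions span a space of dimension $d$, so only $\tO(dH)$ phases can end by finding a poorly estimated region.

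For the lower bound, a process that nearly attains $M$ is turned into an MDP. Its stopping points carry two actions whose rewards differ in proportion to $Z$.

\section{Conclusion}

In linear and low-rank games, the cost of robustness is a property of the ambiguity rule and the horizon, and function approximation adds only a polynomial factor. We have not optimized that factor. The algorithm for unknown features is not computationally efficient. It remains open whether $\sqrt K$ on-policy regret is possible for $\chi^2$ balls, since Algorithm~\ref{alg:main} uses exploratory actions there.

\appendix

\section{Appendix Overview}

Appendix~\ref{app:det} proves the deterministic reduction from nominal error to robust error. Appendix~\ref{app:stat} proves the statistical lemmas, and Appendix~\ref{app:upper} combines them into the three upper bounds. Appendix~\ref{app:lower} proves the lower bounds and evaluates $M$.

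\section{Deterministic Reduction}\label{app:det}

Let $\Psi(p)=\rho^+(Y)$ for a Bernoulli variable $Y$ of mean $p$.

\begin{lemma}[One-step stability]\label{lem:onestep}
Let $F$ and $G$ be distribution functions on the grid, and put $p_t=\max\{F(t),G(t)\}$. Then
\[
|\rho(F)-\rho(G)|\le\avg_t\frac{\Psi(p_t)}{p_t}\,|F(t)-G(t)|.
\]
If every admissible weight is at most $R$, this is at most $R\avg_t|F(t)-G(t)|$.
\end{lemma}

\begin{proof}
Realize $Y\sim F$ as a nondecreasing function on $[0,1]$. The nonincreasing rearrangement of an admissible $w$ is admissible and does not increase $\EE[wY]$. For nonincreasing $w$, let $g_w(p)=\int_0^pw$. Since $Y=\avg_t\one\{Y>t\}$,
\[
\rho(F)=\kappa-\sup_w\avg_tg_w(F(t)),
\]
and the same formula holds for $G$. Each $g_w$ is concave and nondecreasing, with $g_w(0)=0$ and $g_w\le\Psi$. Hence $0\le g_w(p)-g_w(q)\le\Psi(p)(p-q)/p$ for $q\le p$. The last claim follows from $\Psi(p)\le Rp$.
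\end{proof}

\begin{lemma}[Robust simulation lemma]\label{lem:sim}
Let $V_1,\dots,V_H$ be grid-valued, let $V_{H+1}=0$, and put $F_h(x,t)=P_h(V_{h+1}\le t\mid x)$. Let $G_h(x,\cdot)$ be distribution functions on the grid with $G_H=1$, and let $\widetilde r_h(x)\in[0,1]$. Define $\widetilde Q_h=\min\{1,\widetilde r_h+\rho(G_h)\}$. For a joint policy $\xi$, put
\[
\gamma=\sum_{h=1}^H\EE_\xi\Bigl[D\bigl(r_h(x_h),\widetilde r_h(x_h)\bigr)+\avg_tD\bigl(F_h(x_h,t),G_h(x_h,t)\bigr)\Bigr].
\]
Fix a sign $\varsigma\in\{\pm1\}$. If $\varsigma\bigl(V_h(s)-\EE_{\xi_h(s)}\widetilde Q_h\bigr)\le1/K$ for all $h$ and $s$, then
\[
\varsigma\bigl(V_1(s_1)-V_1^\xi(s_1)\bigr)\le4M(2H^2\gamma)+H/K .
\]
\end{lemma}

\begin{proof}
Let $\Delta_h=(\varsigma(V_h-V_h^\xi))_+\in[0,1]$ and $u_h(s)=\EE_{\xi_h(s)}|r_h-\widetilde r_h|$. Note that $u_h(s)^2\le\EE_{\xi_h(s)}D(r_h,\widetilde r_h)$.

\emph{Step 1: split the error.} Fix $h<H$ and $x$, and drop them from $F$ and $G$. Let $G'(t)$ be the median of
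\[
F(t),\qquad G(t)/(1+1/H),\qquad (1+1/H)\,G(t).
\]
It is nondecreasing and lies between $F(t)$ and $G(t)$, so it is a distribution function. Put $p_t=\max\{G(t),G'(t)\}$ and $z_t=|G(t)-G'(t)|/p_t$. Then
\begin{equation}\label{eq:small}
z_t\le1/H,\qquad p_tz_t^2=D(G(t),G'(t))\le D(G(t),F(t)).
\end{equation}
By Lemma~\ref{lem:onestep}, $|\rho(G)-\rho(G')|\le\alpha_h(x):=\avg_t\Psi(p_t)z_t$.

If $G'(t)\ne F(t)$, then $|F(t)-G(t)|\ge\max\{F(t),G(t)\}/(H+1)$. So in all cases $|F(t)-G'(t)|\le(H+1)D(F(t),G(t))$. Use the quantile coupling to draw $Y\sim G'$ jointly with $s'\sim P_h(\cdot\mid x)$. Then $\zeta_h=|Y-V_{h+1}(s')|\in[0,1]$ satisfies
\begin{equation}\label{eq:large}
\EE[\zeta_h\mid x]=\avg_t|F(t)-G'(t)|\le(H+1)\avg_tD(F(t),G(t)).
\end{equation}

\emph{Step 2: a recursion with one weight per step.} In the difference $\varsigma\bigl(\rho(Y)-\rho(V^\xi_{h+1}(s'))\bigr)$, let $w_h$ be an admissible weight attaining the term that is subtracted. The difference is then at most $\EE[w_h(\zeta_h+\Delta_{h+1}(s'))\mid x]$. Draw a further coin $I_h$ with mean $\zeta_h$. Since $\Delta_{h+1}\le1$, we have $\zeta_h+\Delta_{h+1}\le2\zeta_h+(1-\zeta_h)\Delta_{h+1}$. Clipping at one does not increase the error, because $Q_h^\xi\le1$. Hence
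\begin{equation}\label{eq:rec}
\Delta_h(s)\le\tfrac1K+u_h(s)+\EE\bigl[\alpha_h(x_h)+w_h\bigl(2I_h+(1-I_h)\Delta_{h+1}(s_{h+1})\bigr)\bigm| s_h=s\bigr].
\end{equation}
At the last step, $\Delta_H\le1/K+u_H$.

\emph{Step 3: stop at the first large error.} Run $\xi$ in the nominal game together with these auxiliary draws. Let $\Fcal_j$ record the states, actions, and auxiliary draws through $s_{j+1}$ and $I_j$. The weight $w_j$ is admissible given $\Fcal_{j-1}$ and $x_j$, hence also given $\Fcal_{j-1}$. Set $I_0=0$. Let $\tau$ be the first $j\le H-1$ with $I_j=1$ or $u_{j+1}(s_{j+1})>1/H$. Let $E$ be the event that such a $j$ exists, and set $\tau=H-1$ off $E$. Unroll \eqref{eq:rec}, using $\Delta_h\le1$ whenever $u_h>1/H$. This gives
\begin{equation}\label{eq:three}
\Delta_1(s_1)\le\frac HK+2\EE[W_\tau\one_E]+\sum_{h\le H}\EE\bigl[W_{h-1}u_h\one\{u_h\le1/H\}\bigr]+\sum_{h<H}\EE[W_{h-1}\alpha_h(x_h)].
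\end{equation}

\emph{Step 4: apply Definition~\ref{def:M}.} By \eqref{eq:large} and Markov's inequality for $u_h^2$, we have $\Pr(E)\le2H^2\gamma$. Thus $\EE[W_\tau\one_E]\le M(2H^2\gamma)$.

Taking $Z=Hu_h\one\{u_h\le1/H\}$ at time $h-1$ bounds each term of the first sum by $M(H^2\gamma)/H$.

For a term of the second sum, keep the first $h-1$ steps of the process and replace step $h$ as follows. Draw $x_h$, a uniform $t\in\TT$, and a coin of mean $p_t$. Given $(x_h,t)$, use the weight that attains $\Psi(p_t)$. Let $Z$ be $Hz_t$ times the coin. By \eqref{eq:small}, $Z\le1$ and $\EE Z^2\le H^2\gamma$. Also $\EE[W_hZ]=H\,\EE[W_{h-1}\alpha_h(x_h)]$. So this term is at most $M(H^2\gamma)/H$ as well. Substituting the three bounds into \eqref{eq:three} proves the lemma.
\end{proof}

\section{Statistical Verification}\label{app:stat}

Let $X_i\in[0,1]$ be adapted, with conditional means $m_i$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\lambda}$:
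\begin{equation}\label{eq:conc}
\sum_{i\le n}m_i\le2\sum_{i\le n}X_i+2\lambda,\qquad\qquad\sum_{i\le n}X_i\le2\sum_{i\le n}m_i+\lambda .
\end{equation}
Both follow from Ville's inequality, since $e^{-X_i}$ and $e^{X_i}$ have conditional means at most $e^{-m_i/2}$ and $e^{2m_i}$.

\begin{lemma}[Weighted regression]\label{lem:reg}
Run \eqref{eq:reg} on at most $K$ adaptively chosen samples. Suppose $y_j$ has conditional mean $p(x_j)$, where $p(x)=\psi(x)^\top\theta\in[0,1]$ and $\|\theta\|_2\le\sqrt d$. With probability at least $1-e^{-\iota}$, for all $j$ and $x$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the band contains $p(x)$, and every $q$ in the band has $D(p(x),q)\le24\omega_j(x)+8/K$;
\item $\omega_j(x)\le3\omega_i(x)$ for $i\le j$;
\item $\sum_i\omega_i(x_i)\le2\beta^2d\log(1+K^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi_i=\psi(x_i)$, $v_i=v_i(x_i)$, $\eta_i=y_i-p(x_i)$, and $S_j=\sum_{i<j}\psi_i\eta_i/v_i$. For a fixed vector $u$, let $a_i=u^\top\psi_i/v_i$ if $|u^\top\psi_i|\le v_i$ and $p(x_i)\le v_i$, and let $a_i=0$ otherwise. The conditional variance of $\eta_i$ is at most $p(x_i)$, and $e^z\le1+z+z^2$ for $|z|\le1$. Hence $\exp\sum_i(a_i\eta_i-a_i^2v_i)$ is a supermartingale.

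Take a $1/(2K^2)$-net of the Euclidean ball of radius $\beta/4$ with at most $(1+\beta K^2)^d$ points. With probability at least $1-e^{-\iota}$, all net points and all $j$ satisfy
\begin{equation}\label{eq:net}
\sum_{i<j}a_i\eta_i\le\|u\|^2_{\Lambda_j}+d\log(1+\beta K^2)+\iota .
\end{equation}

On this event we show $\|\widehat\theta_j-\theta\|_{\Lambda_j}\le\beta$ by induction. The claim for $i<j$ gives $p(x_i)\le v_i$. Choose $u^\circ$ with $\|u^\circ\|_{\Lambda_j}=\beta/4$ and $u^{\circ\top}S_j=(\beta/4)\|S_j\|_{\Lambda_j^{-1}}$, and let $u$ be its nearest net point. Since $v_i\ge1/K$, we have $\|\Lambda_j\|\le1+K^2$ and $\|S_j\|_2\le K^2$. Therefore $\|u\|_{\Lambda_j}\le\beta/4+1$ and $|(u-u^\circ)^\top S_j|\le1$. For $i<j$,
\[
|u^\top\psi_i|\le\|u\|_{\Lambda_j}\|\psi_i\|_{\Lambda_i^{-1}}\le b_i(x_i)\le v_i .
\]
So the left side of \eqref{eq:net} equals $u^\top S_j$. For $c$ large enough,
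\[
\tfrac\beta4\|S_j\|_{\Lambda_j^{-1}}\le(\beta/4+1)^2+d\log(1+\beta K^2)+\iota+1\le\beta^2/8 .
\]
As $\widehat\theta_j-\theta=\Lambda_j^{-1}(S_j-\theta)$, we obtain $\|\widehat\theta_j-\theta\|_{\Lambda_j}\le\beta/2+\sqrt d\le\beta$.

It follows that the band contains $p=p(x)$. With $b=b_j(x)$, it also follows that
\begin{equation}\label{eq:sandwich}
p+b+1/K\le v_j(x)\le3(p+b+1/K).
\end{equation}
For $q$ in the band, $|q-p|\le2b$ and $\max\{p,q\}\ge(p+|q-p|)/2$. Hence
\[
D(p,q)\le\frac{8b^2}{p+b}\le\frac{8b^2}{p+b+1/K}+\frac8K .
\]
Together with $D\le1$ and \eqref{eq:sandwich}, this proves (i). The function $b^2/(p+b+1/K)$ increases in $b$, and $b_j(x)$ is nonincreasing in $j$, so \eqref{eq:sandwich} also proves (ii). Finally,
\[
\omega_i(x_i)\le\beta^2\min\bigl\{1,\|\psi_i\|^2_{\Lambda_i^{-1}}/v_i\bigr\}\le2\beta^2\log\frac{\det\Lambda_{i+1}}{\det\Lambda_i},
\]
and summing proves (iii).
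\end{proof}

\begin{lemma}[Counting lemma]\label{lem:potential}
Let $L=1+2d\log(1+dK^2)$. Fix $h$, policies $\xi^1,\dots,\xi^n$ with $n\le K$, and functions $f^k:\Scal\to[0,1]$. If $\sum_{i<k}\EE_{\xi^i}f^k(s_h)\le C$ for every $k$, then $\sum_k\EE_{\xi^k}f^k(s_h)\le(C+1)L$.
\end{lemma}

\begin{proof}
We can write $\EE_{\xi^i}f^k(s_h)=u_i^\top\theta_k\in[0,1]$ with $\|u_i\|_2\le1$ and $\|\theta_k\|_2\le\sqrt d$. For $h\ge2$, take $u_i=\EE_{\xi^i}\psi_{h-1}(x_{h-1})$ in Assumption~\ref{asmp:linear}. For $h=1$, take a fixed unit vector.

Define $U_1=I/d$, $c_k=\max\{\|u_k\|_{U_k^{-1}},1/K\}$, and $U_{k+1}=U_k+u_ku_k^\top/c_k$. For $i<k$ we have $u_i^\top\theta_k\le c_i\|\theta_k\|_{U_k}$, so
\[
\|\theta_k\|_{U_k}^2\le1+\sum_{i<k}\frac{(u_i^\top\theta_k)^2}{c_i}\le1+C\|\theta_k\|_{U_k}.
\]
Thus $\|\theta_k\|_{U_k}\le C+1$ and $u_k^\top\theta_k\le(C+1)\min\{1,c_k\}$. The indices with $c_k=1/K$ contribute at most one to $\sum_k\min\{1,c_k\}$. Every other index multiplies the determinant by $1+c_k$. The determinant grows by a factor of at most $(1+dK^2)^d$ in total, and $\min\{1,c_k\}\le2\log(1+c_k)$.
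\end{proof}

The last lemma is the standard likelihood argument, and it is needed only for unknown features. Let $\Gcal$ be a finite class of $[0,1]$-valued functions. Write $g(1\mid x)=g(x)$ and $g(0\mid x)=1-g(x)$. For binary labels, put $\Lcal(g)=\sum_j\log(g(y_j\mid x_j)+1/K)$. Given $\lambda>0$, let $\lambda'=\lambda+2$, and call $g\in\Gcal$ \emph{plausible} if $\Lcal(g)\ge\max_{\Gcal}\Lcal-\lambda'$.

\begin{lemma}[Likelihood regression]\label{lem:mle}
Suppose $x_j$ has law $\mu_j$ given the past, and $y_j\in\{0,1\}$ has conditional mean $p(x_j)$. Suppose some $g^\circ\in\Gcal$ has $\|g^\circ-p\|_\infty\le1/K$. With probability at least $1-2|\Gcal|e^{-\lambda}$, the following holds at every sample size up to $K$. Every such $g^\circ$ is plausible, and every plausible $g$ satisfies $\sum_j\EE_{\mu_j}(\sqrt g-\sqrt p)^2\le6\lambda'$.
\end{lemma}

\begin{proof}
Let $\Lcal^\star=\sum_j\log p(y_j\mid x_j)$, so that $\Lcal(g^\circ)\ge\Lcal^\star$. The ratio $(g(y_j\mid x_j)+1/K)/p(y_j\mid x_j)$ has conditional mean at most $1+2/K$. Its square root has conditional mean at most $1+1/K-\frac12\EE_{\mu_j}(\sqrt{g+1/K}-\sqrt p)^2$. Ville's inequality and a union bound give, for all $g\in\Gcal$,
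\[
\Lcal(g)\le\Lcal^\star+\lambda',\qquad
\sum_j\EE_{\mu_j}\bigl(\sqrt{g+1/K}-\sqrt p\bigr)^2\le\Lcal^\star-\Lcal(g)+2\lambda+2 .
\]
The first inequality makes $g^\circ$ plausible. For plausible $g$, the right side of the second is at most $3\lambda'-2$. Now use $(\sqrt g-\sqrt p)^2\le2(\sqrt{g+1/K}-\sqrt p)^2+2/K$.
\end{proof}

\section{Linear and Low-Rank Games}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:linear}}When fitting starts at step $h$, the functions $\up V_{h+1}$ and $\lo V_{h+1}$ are already determined. By Assumption~\ref{asmp:linear}, Lemma~\ref{lem:reg} applies to each regression conditionally on the past. We also apply \eqref{eq:conc} with $\lambda=\iota$, once for each fit and twice for each step of each deployment. There are at most $6HK^2$ events, so all of them hold with probability at least $1-\delta$. We work on their intersection.

\paragraph{The gap of one phase.}
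The function $\up G(x,t)$ lies between $\up p_t^-(x)$ and the true distribution function of $\up V_{h+1}(s')$ at $t$. Similarly, $\lo G(x,t)$ lies between the true distribution function of $\lo V_{h+1}(s')$ and $\lo p_t^+(x)$. Thus both lie in their bands, and
\[
\rho(\up G)\ge\rho(\up V_{h+1}(s')),\qquad \rho(\lo G)\le\rho(\lo V_{h+1}(s')).
\]
Backward induction with \eqref{eq:cce} gives $\up V_h\ge V_h^{\pi'\times\nu}$ and $\lo V_h\le V_h^{\pi\times\nu'}$ for all $\pi'$ and $\nu'$. Therefore
\[
\Gap(\pi,\nu)\le(\up V_1-V_1^\xi)(s_1)+(V_1^\xi-\lo V_1)(s_1).
\]
Apply Lemma~\ref{lem:sim} to each term, and bound the errors by Lemma~\ref{lem:reg}(i). This gives
\begin{equation}\label{eq:phasegap}
\Gap(\pi,\nu)\le8M(2H^2\gamma)+\frac{2H}K,\qquad \gamma=\sum_h\Bigl(72\,\EE_\xi e_h(s_h)+\frac{16}K\Bigr).
\end{equation}

\paragraph{The number of phases.}
Consider a phase that starts with a list of length $n$. Let $e_{h,i}$ be the function $e_h$ just before the $i$th fitting episode at step $h$. That episode takes a maximizing action, so Lemma~\ref{lem:reg}(iii) gives $\sum_ie_{h,i}(s_h^i)\le T-\iota$. By \eqref{eq:conc} and Lemma~\ref{lem:reg}(ii), the frozen function satisfies
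\begin{equation}\label{eq:past}
\sum_{i\le n}\EE_{\xi^i}e_h(s_h)\le6T .
\end{equation}
Let $\ell$ be the length of the deployment, which may be cut short by the episode budget. Each realized sum in the stopping rule is at most $3T+1$. By \eqref{eq:conc},
\begin{equation}\label{eq:deploy}
\ell\,\EE_\xi e_h(s_h)\le10T\qquad\text{for every }h.
\end{equation}
If the phase ends by the stopping rule, \eqref{eq:conc} also gives $\ell\,\EE_\xi e_h(s_h)\ge T$ for some $h$.

Let $e_h^k$ be the function of the phase that appended the $k$th list entry. By \eqref{eq:past} and \eqref{eq:deploy}, $\sum_{i\le k}\EE_{\xi^i}e_h^k(s_h)\le16T$. Lemma~\ref{lem:potential} yields
\begin{equation}\label{eq:total}
\sum_k\sum_h\EE_{\xi^k}e_h^k(s_h)\le17HTL .
\end{equation}
Each completed phase contributes at least $T$ to this sum. So there are at most $J=18HL$ phases.

\paragraph{The output.}
Let $\ell$ now be the length of the longest deployment. The list never has more than $J\ell$ entries, and each phase replays it $H$ times. Hence $K\le(1+HJ)J\ell\le2HJ^2\ell$. By \eqref{eq:deploy}, the output phase has
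\[
\gamma=O(H^2J^2T/K)=\tO(d^4H^4/K).
\]
Choose $\Gamma=\tO(d^4H^6)$ with $\Gamma\ge2H^2K\gamma$ and $\Gamma\ge4H^2$. If $\Gamma>K$, then $M(\Gamma/K)=1$ and the theorem is trivial. Otherwise $2H/K\le\sqrt{\Gamma/K}\le M(\Gamma/K)$, and \eqref{eq:phasegap} proves the bound.

Evaluating $\xi_h$, $\up V_h$, $\lo V_h$, or $e_h$ at one state uses only the stored step-$h$ regressions, at most $2AB$ evaluations of $\rho$, and one linear program. This proves the computational claim. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

With $v_j\equiv1$ the bands remain valid. In the proof of Lemma~\ref{lem:reg}, take $a_i=u^\top\psi_i$ without truncation, and obtain the supermartingale from Hoeffding's lemma. The functions $e_{h,i}(x)$ are nonincreasing in $i$, and $\sum_ie_{h,i}(x_h^i)\le2d\log(1+K)=T-\iota$. So \eqref{eq:past}, \eqref{eq:deploy}, and the lower bound for completed phases hold with $e_h(x_h)$ in place of $e_h(s_h)$.

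To recover \eqref{eq:total}, fix $h$. Put $\Sigma_i=\EE_{\xi^i}\psi_h(x_h)\psi_h(x_h)^\top$ and $U_k=I+\sum_{i\le k}\Sigma_i$. If $\Lambda$ is the matrix that defines $e_h^k$, then $\tr(\Lambda^{-1}U_k)\le d+16T\le17T$. Hence $\Lambda^{-1}\preceq17T\,U_k^{-1}$, and
\[
\sum_k\EE_{\xi^k}e_h^k(x_h)\le17T\sum_k\tr(U_k^{-1}\Sigma_k)\le17Td\log(1+K)\le17TL .
\]
So \eqref{eq:total} holds, and there are again at most $J$ phases.

In any phase, put $\Delta_h=\up V_h-\lo V_h\ge0$. Every band has length at most $2\beta\sqrt{e_h(x)}$. By the second part of Lemma~\ref{lem:onestep}, there are admissible weights with
\[
\Delta_h(s)\le\tfrac2K+\EE_\xi\bigl[6R\beta\sqrt{e_h(x_h)}+w_h\Delta_{h+1}(s_{h+1})\bigm|s_h=s\bigr].
\]
Unroll this inequality and use $\EE W_{h-1}^2\le R^{h-1}$ with Cauchy--Schwarz:
\[
\Gap(\pi,\nu)\le\Delta_1(s_1)\le\frac{2H}K+6\beta R^{(H+1)/2}\sum_h\sqrt{\EE_\xi e_h(x_h)} .
\]
Every episode executes a list entry, and each entry is executed at most $1+HJ$ times. By \eqref{eq:total} and Cauchy--Schwarz,
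\[
\Reg(K)\le2H+6\beta R^{(H+1)/2}\sqrt{KH\,(1+HJ)\,17HTL}.
\]
In this variant $\beta^2$, $T$, and $L$ are $\tO(d)$, and $J=\tO(dH)$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lowrank}}

We may assume $K\ge2H$. Put $n=\lfloor K/(2H)\rfloor$. Let $\Gcal$ consist of the functions $\psi^\top\theta$ clipped to $[0,1]$, where $\psi\in\Phi$ and $\theta$ ranges over a $1/K$-net of the ball of radius $\sqrt d$. Each $r_h$ and each $P_hf$ is within $1/K$ of $\Gcal$ in sup norm. Set $\lambda=\log(8HK|\Gcal|^2/\delta)$, so that $\lambda'=\tO(d+\log|\Phi|)$. We store an independent uniform variable $U$ with each sample, and convert a label $y\in[0,1]$ to $\one\{U\le y\}$. Write $g^{\max}(s)=\max_{a,b}g(s,a,b)$.

\paragraph{Exploration.}
In iteration $k=1,\dots,n$ the learner holds $k-1$ transitions for each step. Call a sequence $(g_1,\dots,g_m)$ in $\Gcal$, with $m<H$, \emph{feasible} if both conditions below hold:
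\begin{itemize}[leftmargin=*]
\item $\sum_{j<k}g_m(x_m^j)\le2\lambda'$;
\item for each $h<m$, the function $g_h$ is plausible for the step-$h$ data with labels $g_{h+1}^{\max}(s')$.
\end{itemize}
Choose a feasible sequence maximizing $g_1^{\max}(s_1)$, and call the maximum $u_k$. If no sequence is feasible, choose any sequence. Let $\xi^k$ take the joint action maximizing $g_h$ at each step $h\le m$, and act arbitrarily afterwards. For each $h<H$, play one episode that follows $\xi^k$ up to $s_h$ and then takes a uniform joint action. Add that transition to the step-$h$ data. Let $\mu_{h+1}^k$ be the law of $s_{h+1}$ in this episode, and let $\mu_1^k$ be the point mass at $s_1$.

\paragraph{Estimation.}
For each $h\le H$ and $j\le n$, play a fresh episode with $s_h\sim\mu_h^j$, by repeating the corresponding policy, and take a uniform joint action at step $h$. Then process the steps backward, starting from $V_{H+1}=0$. At step $h$, maximize $\Lcal$ on the fresh step-$h$ data, once for the reward and once for each label $\one\{V_{h+1}(s')\le t\}$. Call the results $\widetilde r_h$ and $g_{h,t}$. At each $x$, sort the numbers $(g_{h,t}(x))_t$ in increasing order to obtain $G_h(x,\cdot)$, except that $G_H=1$. Define $\widetilde Q_h$ as in Lemma~\ref{lem:sim}. Let $(\pi_h(s),\nu_h(s))$ be a saddle point of the matrix $\widetilde Q_h(s,\cdot,\cdot)$, and let $V_h(s)$ be its value rounded to the grid. Output $(\pi,\nu)$.

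\paragraph{The good event.}
Apply Lemma~\ref{lem:mle} to each exploration label $g^{\max}(s')$ with $g\in\Gcal$ at each step. Apply it also to each estimation label, noting that $V_{h+1}$ is independent of the fresh step-$h$ data given the exploration. Apply both inequalities in \eqref{eq:conc} to each sequence $(g(x_h^j))_j$ with $g\in\Gcal$. The total failure probability is at most $8HK|\Gcal|^2e^{-\lambda}=\delta$. We work on the complement.

\paragraph{The explored laws cover every policy.}
Suppose $f:\Scal\to[0,1]$ has $\sum_{j\le n}\EE_{\mu_{m+1}^j}f\le1$. Choose $g_m\in\Gcal$ within $1/K$ of $P_mf$. Then successively choose $g_h\in\Gcal$ within $1/K$ of $P_hg_{h+1}^{\max}$. The conditional means of $g_m(x_m^j)$ sum to at most $2$. By \eqref{eq:conc} and Lemma~\ref{lem:mle}, this sequence is feasible in every iteration. Taking $f=0$ shows in particular that feasible sequences exist. Dynamic programming gives
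\begin{equation}\label{eq:optimism}
\sup_\xi\EE_\xi f(s_{m+1})\le\min_ku_k+H/K .
\end{equation}

For the sequence selected in iteration $k$, put $g_{m+1}=0$ and define
\[
f_h^k(s)=\max_{a,b}\Bigl(\sqrt{g_h(s,a,b)}-\sqrt{(P_hg^{\max}_{h+1})(s,a,b)}\Bigr)^2
\]
for $h\le m$. Put $f_h^k=0$ for $h>m$. Since $\xi^k$ is greedy, the triangle inequality in $L^2$ gives
\[
\sqrt{\EE_{\xi^k}g_h^{\max}(s_h)}\le\sqrt{\EE_{\xi^k}g_{h+1}^{\max}(s_{h+1})}+\sqrt{\EE_{\xi^k}f_h^k(s_h)} .
\]
Hence $u_k\le H\sum_h\EE_{\xi^k}f_h^k(s_h)$. The recorded actions are uniform, so
\[
\sum_{j<k}\EE_{\xi^j}f_h^k(s_h)\le6AB\lambda' .
\]
For $h<m$ this is Lemma~\ref{lem:mle}. For $h=m$ it follows from feasibility and \eqref{eq:conc}. Lemma~\ref{lem:potential} now yields $\sum_ku_k\le H^2(6AB\lambda'+1)L$.

Let $\Gamma_0=1+H^2(6AB\lambda'+1)L$. Rescaling $f$ in \eqref{eq:optimism}, we obtain, simultaneously for all $f:\Scal\to[0,1]$ and all $h$,
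\begin{equation}\label{eq:cover}
\sup_\xi\EE_\xi f(s_h)\le\frac{\Gamma_0}n\Bigl(1+\sum_{j\le n}\EE_{\mu_h^j}f\Bigr).
\end{equation}
The case $h=1$ is immediate.

\paragraph{The output.}
Let $g$ be any estimate made at step $h$, and let $p$ be its true regression function. Apply Lemma~\ref{lem:mle}, and then apply \eqref{eq:cover} to $f=\max_{a,b}(\sqrt g-\sqrt p)^2$. For every $\xi$,
\[
\EE_\xi\bigl(\sqrt{g(x_h)}-\sqrt{p(x_h)}\bigr)^2\le\Gamma_0(1+6AB\lambda')/n .
\]
Sorting does not increase $\avg_t(\sqrt{g_{h,t}(x)}-\sqrt{F_h(x,t)})^2$, because $F_h(x,\cdot)$ is nondecreasing. Also $D(p,q)\le4(\sqrt p-\sqrt q)^2$. So for every $\xi$, the error in Lemma~\ref{lem:sim} is at most
\[
\gamma=8H\Gamma_0(1+6AB\lambda')/n .
\]
By the saddle-point property, that lemma applies with $\varsigma=-1$ to every $\pi'\times\nu$, and with $\varsigma=+1$ to every $\pi\times\nu'$. Hence $\Gap(\pi,\nu)\le8M(2H^2\gamma)+2H/K$. Since $n\ge K/(4H)$, the quantity $\Gamma'=2H^2K\gamma$ has the stated order. The term $2H/K$ is absorbed as in Theorem~\ref{thm:linear}. \qed

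\section{Lower Bounds and Explicit Rates}\label{app:lower}

We use the following two-point bound. Suppose two environments give losses $g_+,g_-\ge0$ with $g_++g_-\ge a$ for every output. Suppose the laws of the observations are within total variation $1/2$. Then the two expected losses sum to at least $a/2$, so one of them is at least $a/4$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\gamma=1/(6K)$. Since $M(\gamma)\ge M(1/K)/\sqrt6$, some process in Definition~\ref{def:M} has $\EE Z^2\le\gamma$ and $\EE[W_\tau Z]\ge M(1/K)/2.5$. View it as a tree whose leaves are the points where it stops. Give each node a cost $c$ and a gain $q$. At a leaf, $c=Z^2$ and $q=Z$. At an internal node, $c=\EE\,c(\text{child})$ and $q=\rho^+(q(\text{child}))$. The root has $c\le\gamma$ and $q\ge M(1/K)/2.5$.

\paragraph{Reducing the number of states.}
Process the depths from $H-1$ down to $1$. At each depth, group the nodes so that $c+\gamma$ varies by a factor of at most $1+1/H$ within a group. At most $1+2H\log(1+6K)$ groups are needed. Redirect every edge entering a group to its member of largest gain, and delete the other members.

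Since $\rho^+$ is monotone and depends only on the law of its argument, this operation decreases no gain at smaller depths. It multiplies $c+\gamma$ at those depths by at most $1+1/H$. After all depths are processed, the root has $q\ge M(1/K)/2.5$ and $c\le2e\gamma\le1/K$.

\paragraph{The two MDPs.}
The nodes at depth $j$ are the states at step $j+1$. The actions are $+$ and $-$, and they do not affect transitions. An internal node pays $(1-\kappa)/2$. A leaf leads to an absorbing state with reward zero. In the MDP indexed by $\varsigma\in\{+,-\}$, action $\varsigma$ at a leaf pays a Bernoulli reward of mean $1/2$, and the other action pays one of mean $1/2-Z/4$.

In both MDPs the optimal value of every node is $1/2$. For a policy $\pi$, let $g_\varsigma=1/2-V^\pi$ in MDP $\varsigma$. At a leaf, $g_++g_-=Z/4$. At an internal node, $g_\varsigma=\rho^+(g_\varsigma(\text{child}))$, because $\rho(1/2-Y)=\kappa/2-\rho^+(Y)$. Subadditivity of $\rho^+$ gives $g_++g_-\ge q/4$ at every node. At the root, this is at least $M(1/K)/10$.

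One visit to a leaf contributes KL divergence at most $(Z/4)^2/(3/16)=Z^2/3$ between the two MDPs. The total over $K$ episodes is therefore at most $Kc/3\le1/3$. By Pinsker's inequality the total variation is at most $1/2$, and the two-point bound gives $M(1/K)/40$. For the regret claim, apply this to the learner that outputs the policy of a uniformly chosen episode. \qed

\subsection{Proof of Proposition~\ref{prop:rates}}

When $\kappa=1$, the sequence $(W_j)$ is a martingale. Then $\EE[W_\tau Z]=\EE[WZ]\le1$, where $W=W_N$. By a \emph{conditioning step of ratio $R$} we mean a step that continues with probability $1/R$ and weight $R$, and otherwise stops with weight zero and $Z=0$.

\paragraph{TV with a failure state.}
Here $W_\tau\le1$, so $M(\gamma)\le\sqrt\gamma$. Equality holds with $\tau=0$.

\paragraph{Likelihood ratio and $\chi^2$.}
For $\chi^2$, put $R=1+\sigma$. In both cases $\EE w^2\le R$, so $\EE W^2\le R^N$. Cauchy--Schwarz gives the upper bound. A conditioning step of ratio $R$ is admissible in both cases. Taking $N$ such steps and then $Z=\min\{1,\sqrt{R^N\gamma}\}$ gives equality.

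\paragraph{Power divergence.}
We have $\EE W^q\le(1+\sigma)^N$, and $Z^{q/(q-1)}\le Z^2$ because $q<2$. H\"older's inequality gives the upper bound.

For the lower bound, take $N-1$ conditioning steps of ratio $R=(1+\sigma)^{1/(q-1)}$. In the last step, let $Z$ indicate an event of probability $p=\min\{1,R^{N-1}\gamma\}$. Raising its probability to $y\ge p$ gives $\EE w^q\le y^qp^{1-q}+1$. So Nature can give the event probability at least $\min\{1,\sigma^{1/q}p^{1-1/q}\}$, and also at least $p$. This matches the upper bound up to the factor $(\sigma/(1+\sigma))^{1/q}$.

\paragraph{KL.}
Here $\phi(u)=u\log u-u+1$, and the chain rule gives $\EE\phi(W)\le\sigma N$. For $a>e$, split according to whether $W\le a$:
\[
\EE[WZ]\le\sqrt{a\gamma}+\frac{\sigma N}{\log a-1}.
\]
Taking $a=1/(\gamma\log^4(1/\gamma))$ gives the upper bound.

For the lower bound, stop at each step with probability $p=\gamma/N$, and let $Z$ indicate that this happens. Raising $p$ to $y\ge p$ costs divergence at most $y\log(1/p)$. So Nature can make each stopping probability at least $\min\{1,\sigma/\log(1/p)\}$. Hence
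\[
M(\gamma)\ge1-\exp\Bigl(-\frac{\sigma N}{\log(N/\gamma)}\Bigr).
\]

All of these extremal processes have at most two nodes per depth. With the absorbing state, the MDPs in the proof of Theorem~\ref{thm:lower} then have three states per step.

\paragraph{The growth condition.}
Suppose $\phi(u)/u\to\infty$. For large $a$, split according to whether some $w_j$ exceeds $a$. This gives
\[
M(\gamma)\le a^N\sqrt\gamma+N\sigma\sup_{u>a}\frac u{\phi(u)} .
\]
Let $\gamma\to0$ and then $a\to\infty$.

Otherwise, convexity gives a constant $C$ with $\phi(u)\le C(u-1)$ for $u\ge1$. For an event $E$ of probability $\gamma$, take $w=1-y+y\one_E/\gamma$. Then $\EE\phi(w)\le Cy+\phi(1-y)$. Since $\phi$ is continuous at $1$, this is at most $\sigma$ for some $y>0$ independent of $\gamma$. Taking $Z=\one_E$ gives $M(\gamma)\ge y$ for every $\gamma>0$. \qed

\subsection{Proof of Proposition~\ref{prop:closure}}

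At $s_1$, one action pays $7/64$ and leads to an absorbing state with reward zero. The other pays zero and leads to a uniformly random state among $K^2$ middle states. Middle states pay zero and lead to one of three final states, which pay $0$, $1/2$, and $1$. Actions after the first step have no effect. Consider the following laws on the final states:
\[
P^{(1)}=(0,1,0),\qquad P^{(2)}=(\tfrac14,0,\tfrac34),\qquad P^{(0)}=\tfrac12\bigl(P^{(1)}+P^{(2)}\bigr)=(\tfrac18,\tfrac12,\tfrac38).
\]
Deleting the best half of the mass gives the backups $1/4$, $1/4$, and $3/16$, respectively.

In the first environment, every middle state uses $P^{(0)}$. In the second, each middle state is assigned $P^{(1)}$ or $P^{(2)}$ by an independent fair coin before learning starts. The family consists of the first environment and all realizations of the second. Its kernels have rank at most three.

The function class is defined step by step. At step three it contains only the reward function. At step two it contains the two functions equal to a constant $c\in\{3/16,1/4\}$ on the middle states and to zero on the absorbing state. At step one it contains the two pairs $(7/64,c/2)$. For every member of the family, this class contains the optimal $Q$-function and is closed under the robust backup.

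The second action at $s_1$ is worth $6/64$ in the first environment and $8/64$ in the second. So the two gaps of any policy sum to $1/64$. The two experiments can be coupled to agree until a middle state is visited twice, which has probability at most $\binom K2/K^2\le1/2$. The two-point bound gives expected gap at least $1/256$ in one environment, and hence on some member of the family. \qed

\end{document}
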